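# Universal Approximation by Mixture of Experts Models with Prescribed Gating Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mean functions of softmax-gated mixture of experts (MoE) models are dense in the continuous functions on any compact subset of $\mathbb{R}^p$. The proofs of this fact, and of the published rates, choose the slopes of the gates. We prove a quantitative version in which the slopes are given and arbitrary. Every finite set of slopes admits intercepts, independent of the target, for which constant experts approximate a function with concave modulus of continuity $\omega$ to within $C\omega(1/n)$. Here $n$ is an explicit scale-invariant quantity, built from the nearest-neighbour distances between the slopes. Experts of degree less than $r$ attain the order $n^{-r}$. For $g$ slopes drawn from any density, this gives the optimal order $g^{-r/p}$, with no logarithmic loss and at every softmax temperature.

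## 1 Introduction

A mixture of experts (MoE) model [9] averages simple regression functions with weights that depend on the input $x\in\mathbb{R}^p$. Given a set of distinct slopes $\mathbb{B}=\{\beta_1,\dots,\beta_g\}\subset\mathbb{R}^p$ and intercepts $\alpha\in\mathbb{R}^g$, its mean function is

$$\mu(x)=\sum_{i=1}^g\pi_i(x)P_i(x),\qquad \pi_i(x)=\frac{\exp(\alpha_i+x^T\beta_i)}{\sum_{j=1}^g\exp(\alpha_j+x^T\beta_j)}.\tag{1}$$

Let $\mathbb{M}_r(\mathbb{B},\alpha)$ be the linear space of functions (1) whose experts $P_i$ are polynomials of total degree less than $r$. Constant experts correspond to $r=1$ and linear experts to $r=2$.

Nguyen, Lloyd-Jones and McLachlan [12] showed that the union of the spaces $\mathbb{M}_1(\mathbb{B},\alpha)$, over all $\mathbb{B}$ and $\alpha$, is dense in $C(\mathbb{X})$ for every compact $\mathbb{X}$. Their Stone–Weierstrass argument gives no rate, and it needs the available slopes to be closed under addition. For Sobolev targets of order $s$ on a cube, the rate $g^{-s/p}$ was obtained in [15]. Rates for generalized linear and polynomial experts appear in [10, 11], and a rate for Lipschitz targets under top-$K$ gating appears in [8]. In each of these works the gates are designed as part of the approximation.

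The closest work on prescribed slopes concerns $p=1$, where the substitution $t=e^x$ turns (1), with constant experts, into a quotient of Müntz polynomials. Such quotients are dense for any infinite set of exponents [13, 2, 16], and a Jackson-type rate was proved under a gap condition in [1]. That theory allows denominators whose coefficients have either sign and depend on the target. A softmax denominator must have positive coefficients.

We treat arbitrary prescribed slopes in every dimension. For a finite set $\mathbb{A}\subset\mathbb{R}^p$ with at least two points, let $d(\beta)$ be the distance from $\beta\in\mathbb{A}$ to the rest of $\mathbb{A}$, and define

$$n(\mathbb{A})=\sum_{\beta\in\mathbb{A}}\left(\frac{d(\beta)}{\operatorname{diam}\mathbb{A}}\right)^{p-1}.\tag{2}$$

This is the number of points when $p=1$, and it has order $g^{1/p}$ for a cubic grid of $g$ points. It does not change when the slopes are divided by a temperature $\tau>0$.

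We prove that, for any such $\mathbb{A}\subset\mathbb{B}$, one choice of $\alpha$ makes $\mathbb{M}_r(\mathbb{B},\alpha)$ approximate all functions with $r$ bounded derivatives to order $n(\mathbb{A})^{-r}$. The constant does not depend on the slopes. When $\operatorname{diam}\mathbb{A}$ is not too large, constant experts attain every order of smoothness. The theorem of [12] and the uniform rate $g^{-s/p}$ are special cases.

Section 2 records the facts from complex analysis that we use. Section 3 proves the approximation theorem, its consequences, and lower bounds. Section 4 discusses the scope of the results.

## 2 Inequalities of Lelong and Chern–Levine–Nirenberg

We write $B(w,t)$ for a closed Euclidean ball in $\mathbb{R}^p$ or $\mathbb{C}^p$, according to context. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and may change between occurrences. For an entire function $G$, put $M_G(t)=\sup_{|z|\le t}|G(z)|$. The following facts are classical; see Chapters I and III of [7].

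**Theorem 1.** *Let $G\not\equiv0$ be entire on $\mathbb{C}^p$. Let $T=dd^c\log|G|$, and let $\nu$ be the positive measure $T\wedge(dd^c|z|^2)^{p-1}$.*

**(i)** *(Lelong) If $G(w)=0$, then $\nu(B(w,t))\ge ct^{2p-2}$ for all $t>0$.*

**(ii)** *(Chern–Levine–Nirenberg) If $\psi$ is continuous and plurisubharmonic, then $T\wedge(dd^c\psi)^{p-1}$ is a positive measure. It agrees with the ordinary product on open sets where $\psi$ is smooth, and*

$$\int_{B(0,2)}T\wedge(dd^c\psi)^{p-1}\le C\Big(\sup_{B(0,3)}|\psi|\Big)^{p-1}\nu(B(0,3)).$$

**(iii)** *(Jensen) If $G(w)\ne0$, then the mean of $\log|G|$ over $\partial B(w,R)$ equals*

$$\log|G(w)|+c\int_0^R\nu(B(w,t))\,t^{1-2p}\,dt.$$

**(iv)** *(Hadamard) The function $\log M_G(t)$ is convex in $\log t$.*

We also use Bernstein's inequality: if $w$ is bounded on $\mathbb{R}^p$ and its Fourier transform is supported in $[-t,t]^p$, then $\|\partial_jw\|_\infty\le t\|w\|_\infty$.

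## 3 Main Result

Let $\mathbb{U}$ be the closed unit ball of $\mathbb{R}^p$, and let $\sigma$ be the uniform probability measure on its boundary. We write $\|\cdot\|_{\mathbb{X}}$ for the supremum norm on $\mathbb{X}$. The letter $k$ denotes a multi-index, and $|u|_s=\max_{|k|=s}\sup_{\mathbb{R}^p}|\partial^ku|$.

The proof uses five lemmas. Lemmas 2 and 3 show that a cluster of nearby slopes can imitate monomials. Lemmas 4 and 5 construct intercepts that localize the gates of separated slopes. Lemma 6 combines the two effects.

The first lemma is a Schwarz lemma. Deriving such bounds from Lelong's inequality is an idea of [4], and estimates for separated real zeros go back to [3]. We give a proof that allows unequal separations.

**Lemma 2.** *There is a constant $c_0=c_0(p)>0$ with the following property. Let $B(w_j,\delta_j)$ be finitely many disjoint balls, with $w_j\in\mathbb{U}$ and $0<\delta_j\le1$. If an entire function $G$ vanishes at every $w_j$, then*

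$$M_G(t)\le\exp\Big(-c_0\sum_j\delta_j^{p-1}\Big)M_G(6t)\qquad\text{for all }t\ge1.$$

*Proof.* Assume that $G\not\equiv0$, and regard the balls as balls of $\mathbb{C}^p$, where they are still disjoint. Put

$$\psi_j(z)=\frac{\delta_j}{8}+\frac{2|\operatorname{Im}z|^2-|\operatorname{Re}z-w_j|^2}{4\delta_j}.$$

Then $dd^c\psi_j=(8\delta_j)^{-1}dd^c|z|^2$. On $\partial B(w_j,\delta_j)$ we have

$$\psi_j(z)=\frac{3|\operatorname{Im}z|^2}{4\delta_j}-\frac{\delta_j}{8}<|\operatorname{Im}z|.$$

Hence the function $\psi$ that equals $\max\{\psi_j,|\operatorname{Im}z|\}$ on $B(w_j,\delta_j)$, and $|\operatorname{Im}z|$ outside these balls, is continuous and plurisubharmonic. It satisfies $0\le\psi\le3$ on $B(0,3)$.

On $B(w_j,\delta_j/10)$ we have $\psi_j\ge\delta_j(1/8-1/400)>|\operatorname{Im}z|$, so $\psi=\psi_j$ near that ball. Parts (ii) and (i) of Theorem 1 give

$$\nu(B(0,3))\ge c\sum_j\delta_j^{1-p}\,\nu(B(w_j,\delta_j/10))\ge c\sum_j\delta_j^{p-1}.$$

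Choose $w$ with $|w|\le1$ and $|G(w)|=M_G(1)$. Since $B(0,3)\subset B(w,4)$, part (iii) with $R=5$ yields

$$\log M_G(6)-\log M_G(1)\ge c\,\nu(B(0,3)).$$

This proves the case $t=1$. By part (iv), the ratio $M_G(6t)/M_G(t)$ is nondecreasing in $t$. □

**Lemma 3.** *Let $0<t\le\rho$. Let $B(w_j,\delta_j)$ be a finite, possibly empty, family of disjoint balls in $\mathbb{R}^p$, with $|w_j|\le t$ and $0<\delta_j\le t$. Put $N=\sum_j(\delta_j/t)^{p-1}$. For every $k$ there are real numbers $\gamma_j$ such that*

$$\Big|\frac{y^k}{k!}-\sum_j\gamma_je^{y^Tw_j}\Big|\le\Big(\frac{\sqrt p}{\rho}\Big)^{|k|}\exp(6\rho|y|-c_0N)\qquad\text{for all }y\in\mathbb{R}^p.$$

*Proof.* Give the space of entire functions the norm $M_G(6\rho)$, and let $\Lambda G=\partial^kG(0)/k!$. If $G$ vanishes at all the $w_j$, then Cauchy's estimate and Lemma 2, applied to $G(t\,\cdot)$, give

$$|\Lambda G|\le(\sqrt p/\rho)^{|k|}M_G(\rho)\le(\sqrt p/\rho)^{|k|}e^{-c_0N}M_G(6\rho).$$

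By the Hahn–Banach theorem, the restriction of $\Lambda$ to these functions has an extension $\Lambda'$ to all entire functions with the same norm bound. The difference $\Lambda-\Lambda'$ vanishes on the common kernel of the evaluations at the $w_j$, so it is a linear combination of those evaluations. Apply this identity to $G(z)=e^{y^Tz}$, whose norm is $e^{6\rho|y|}$, and take real parts. □

**Lemma 4.** *There is a constant $\lambda=\lambda(p)\in(0,1)$ with the following property. Let $\phi$ be harmonic near $\mathbb{U}$, with $\phi(0)=0$, and put $J(t)=\int e^{\phi(t\theta)}\,d\sigma(\theta)$. Then*

$$J(\lambda)^2\le J(1)\qquad\text{and}\qquad e^{|\nabla\phi(0)|/p}\le2J(1).$$

*Proof.* Choose $\lambda$ so that the Poisson kernel $P(y,\theta)=(1-|y|^2)/|y-\theta|^p$ is at least $1/2$ when $|y|=\lambda$. For such $y$, the function $2P(y,\cdot)-1$ is a probability density with respect to $\sigma$. Since $\int\phi\,d\sigma=0$, the mean of $\phi$ under this density is $2\phi(y)$. Jensen's inequality gives

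$$e^{2\phi(y)}\le\int(2P(y,\theta)-1)\,e^{\phi(\theta)}\,d\sigma(\theta).$$

Average over $|y|=\lambda$. The kernel $P(\cdot,\theta)$ has mean $1$ on that sphere, so the right side becomes $J(1)$. The left side is at least $J(\lambda)^2$.

For the second claim, recall that $\nabla\phi(0)=p\int\theta\,\phi(\theta)\,d\sigma(\theta)$. Let $v$ be a unit vector with $v^T\nabla\phi(0)=|\nabla\phi(0)|$. The probability density $1+v^T\theta$ is at most $2$, and the mean of $\phi$ under it is $|\nabla\phi(0)|/p$. Apply Jensen's inequality again. □

The next lemma obtains the intercepts from the Newtonian potential of charges placed at the slopes. Potentials of point sets are used for a different balancing problem in gravitational allocation [5].

**Lemma 5.** *There is a constant $C_0=C_0(p)$ with the following property. Let $B(b_i,\ell_i)$ be finitely many disjoint balls of positive radius inside $B(0,R)\subset\mathbb{R}^p$. Let $\kappa_i>0$ satisfy*

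$$\sum_i\kappa_i\ell_i^{p-2}\ge C_0R^{p-1}.\tag{3}$$

*Then there are numbers $a_i>0$ and points $x_i\in\mathbb{R}^p$ such that, for all $x\in\mathbb{U}$,*

$$\sum_ia_ie^{x^Tb_i}\exp\Big(\frac{\ell_i|x-x_i|}{p}-\kappa_i\Big)\le2\sum_ia_ie^{x^Tb_i}.$$

*Proof.* Let $U(t)=\int_1^ty^{1-p}\,dy$. This function is increasing, $U(|b|)$ is harmonic for $b\ne0$, and

$$U(t\ell)-U(t'\ell)=\ell^{2-p}\,(U(t)-U(t')).$$

With $\lambda$ as in Lemma 4, set

$$q_i=\frac{\kappa_i\ell_i^{p-2}}{2|U(\lambda)|},\qquad Q=\sum_iq_i,\qquad C_0=\frac{13|U(\lambda)|}{U(4)-U(2)}.$$

Thus $q_i(U(\ell_i)-U(\lambda\ell_i))=\kappa_i/2$. Define

$$a_i=\ell_i^{p-2}\exp\Big(\kappa_i-q_iU(\ell_i)-\sum_{j\ne i}q_jU(|b_i-b_j|)\Big),\qquad x_i=\sum_{j\ne i}q_j\frac{b_i-b_j}{|b_i-b_j|^p}.$$

Fix $x\in\mathbb{U}$ and consider

$$F(b)=x^Tb-\sum_jq_jU(|b-b_j|),$$

which is harmonic away from the $b_j$. On $|b|=5R$ we have $F\le t_1:=5R-QU(4R)$. On $|b|\le R$ we have $F\ge t_2:=-R-QU(2R)$. Condition (3) gives $t_1<t_2$.

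Choose a smooth convex function $\Phi$ that is constant on $(-\infty,t_1]$ and equals $e^t$ on $[t_2,\infty)$. One is obtained by integrating the product of $e^t$ and a smooth nondecreasing cutoff. Away from the $b_j$ we have $\Delta\Phi(F)=\Phi''(F)|\nabla F|^2\ge0$, and the gradient of $\Phi(F)$ vanishes on $|b|=5R$.

For $0<t\le1$, apply the divergence theorem on $B(0,5R)\setminus\bigcup_iB(b_i,t\ell_i)$. It shows that the total flux of $\nabla e^F$ out of the balls $B(b_i,t\ell_i)$ is nonpositive. This flux is a positive multiple of $t^{p-1}H'(t)$, where

$$H(t)=\sum_i\ell_i^{p-2}\int e^{F(b_i+t\ell_i\theta)}\,d\sigma(\theta).$$

Therefore $H(1)\le H(\lambda)$.

The function $F_i=F+q_iU(|\cdot-b_i|)$ is harmonic near $B(b_i,\ell_i)$. Put $\phi_i(y)=F_i(b_i+\ell_iy)-F_i(b_i)$, and define $J_i$ from $\phi_i$ as in Lemma 4. With $W_i=a_ie^{x^Tb_i-\kappa_i}$, the inequality $H(1)\le H(\lambda)$ reads

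$$\sum_iW_iJ_i(1)\le\sum_iW_ie^{\kappa_i/2}J_i(\lambda).$$

By Lemma 4 and the Cauchy–Schwarz inequality, the right side is at most

$$\Big(\sum_iW_ie^{\kappa_i}\Big)^{1/2}\Big(\sum_iW_iJ_i(1)\Big)^{1/2}.$$

Hence $\sum_iW_iJ_i(1)\le\sum_ia_ie^{x^Tb_i}$. Finally, $\nabla\phi_i(0)=\ell_i(x-x_i)$, so Lemma 4 gives $e^{\ell_i|x-x_i|/p}\le2J_i(1)$. □

**Lemma 6.** *Let $\mathbb{A}\subset\mathbb{B}$ have at least two points, and put $n=n(\mathbb{A})$ and $L=\operatorname{diam}\mathbb{A}$. Let $\mathbb{V}$ be the span of the functions $e^{x^T\beta}$, $\beta\in\mathbb{B}$. For suitable positive constants $c_1$ and $C_1$ depending only on $p$, put*

$$h=\frac{C_1}{n},\qquad\varepsilon=\exp\Big(-\frac{c_1n^2}{n+L}\Big).$$

*Then there are $a_i>0$, $x_i\in\mathbb{R}^p$ and $v_{ik}\in\mathbb{V}$ such that the residuals*

$$R_{ik}(x)=e^{x^T\beta_i}\frac{(x-x_i)^k}{k!}-v_{ik}(x)$$

*satisfy, for all $k$ and all $x\in\mathbb{U}$,*

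$$\sum_{i=1}^ga_i|R_{ik}(x)|\le C\varepsilon h^{|k|}\sum_{i=1}^ga_ie^{x^T\beta_i}.\tag{4}$$

*Proof.* Translating all the slopes multiplies both sides of (4) by the same positive function, so we may assume that $0\in\mathbb{A}$. For $\beta_j\in\mathbb{A}$, put $\delta_j=d(\beta_j)/3$. The balls $B(\beta_j,\delta_j)$ are disjoint and lie in $B(0,2L)$, and

$$S:=\sum_j\delta_j^{p-1}=3^{1-p}nL^{p-1}.$$

Let $\rho=\eta n$, where $\eta=\eta(p)>0$ is chosen small below, and set $h=6p^{3/2}/\rho$.

Consider a cluster of slopes $\beta_j\in\mathbb{A}$ within distance $t\le\rho$ of $\beta_i$, all with $\delta_j\le t$. Call $N_i=\sum(\delta_j/t)^{p-1}$, summed over the cluster, its weight. For any $x_i$, Lemma 3 with $w_j=\beta_j-\beta_i$ and $y=x-x_i$ provides $v_{ik}\in\mathbb{V}$ such that

$$|R_{ik}(x)|\le h^{|k|}e^{x^T\beta_i}\exp(6\rho|x-x_i|-c_0N_i).\tag{5}$$

Lemma 3 for the empty family, with $\rho/(6p)$ in place of $\rho$, shows that the choice $v_{ik}=0$ always gives

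$$|R_{ik}(x)|\le h^{|k|}e^{x^T\beta_i}\exp(\rho|x-x_i|/p).\tag{6}$$

We first prove (4) with both sums restricted to a nonempty index set $I$. There are three cases.

*Case 1: $L\le\rho$.* Let $I$ consist of one index from $\mathbb{A}$, with $a_i=1$ and $x_i=0$. Use all of $\mathbb{A}$ as the cluster, with $t=L$, so that $N_i=3^{1-p}n$. On $\mathbb{U}$, the last factor in (5) is at most $\exp(6\eta n-c_03^{1-p}n)$. For small $\eta$ this is at most $e^{-cn}$.

*Case 2: $L>\rho$, and the indices with $\delta_i>\rho$ contribute at least $S/2$ to $S$.* Let $I$ be the set of these indices. Apply Lemma 5 with

$$b_i=\beta_i,\qquad\ell_i=\delta_i,\qquad\kappa_i=C_2\delta_i/n,\qquad R=2L.$$

Condition (3) holds if $C_2=C_2(p)$ is large enough. For $y_i=|x-x_i|/p-C_2/n$ we have $e^{\rho y_i}\le1+e^{\delta_iy_i}$. Hence

$$\sum_{i\in I}a_ie^{x^T\beta_i}e^{\rho|x-x_i|/p}\le3e^{C_2\eta}\sum_{i\in I}a_ie^{x^T\beta_i}.$$

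By (6), this gives (4) without the factor $\varepsilon$. Comparing volumes, we also have

$$S/2\le\rho^{-1}\sum_{i\in I}\delta_i^p\le(2L)^p/\rho.$$

Thus $n^2/L\le C/\eta$. In this case $\varepsilon$ is therefore bounded below, and it can be inserted by enlarging $C$.

*Case 3: $L>\rho$, and the indices with $\delta_j\le\rho$ contribute at least $S/2$ to $S$.* Tile $\mathbb{R}^p$ by half-open cubes of diameter $\rho$. In each cube, form a cluster from the slopes with $\delta_j\le\rho$, and take $t=\rho$. There are at most $C(L/\rho)^p$ nonempty clusters, and their total weight is at least $cn(L/\rho)^{p-1}$.

Discard the clusters whose weight is less than half the average. This keeps at least half of the total weight. Next, colour the cubes periodically so that distinct cubes of one colour are more than $12p\rho$ apart. The number of colours needed depends only on $p$. Keep the colour with the largest remaining weight, and choose one slope $\beta_i$ from each of its remaining clusters. The chosen indices form $I$, and

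$$\min_{i\in I}N_i\ge c\,n\rho/L,\qquad\sum_{i\in I}N_i\ge c\,n(L/\rho)^{p-1},$$

with $c$ independent of $\eta$.

Apply Lemma 5 with

$$b_i=\beta_i,\qquad\ell_i=6p\rho,\qquad\kappa_i=c_0N_i/2,\qquad R=(1+6p)L.$$

The balls are disjoint, and $\sum_i\kappa_i\ell_i^{p-2}\ge cL^{p-1}/\eta$. So (3) holds for small $\eta$. Combining the lemma with (5), we obtain

$$\sum_{i\in I}a_i|R_{ik}(x)|\le2h^{|k|}\Big(\max_{i\in I}e^{-c_0N_i/2}\Big)\sum_{i\in I}a_ie^{x^T\beta_i}.$$

The maximum is at most $\exp(-c\eta n^2/L)$.

Fix $\eta$ small enough for Cases 1 and 3, and then fix $c_1$ small enough. This proves (4) over $I$ in every case. For $i\notin I$, take $x_i=0$ and $v_{ik}=0$, and choose the $a_i>0$ so small that

$$\sum_{i\notin I}a_ie^{x^T\beta_i+\rho/p}\le\varepsilon\sum_{i\in I}a_ie^{x^T\beta_i}\qquad\text{on }\mathbb{U}.$$

By (6), inequality (4) then holds for the full sums, simultaneously for all $k$. □

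Lemma 6 lets us replace the high-order terms of a Taylor series by constant experts. This gives the main result.

**Theorem 7.** *Let $\mathbb{B}\subset\mathbb{R}^p$ be any finite set of slopes. Let $\mathbb{A}\subset\mathbb{B}$ have at least two points, and put $n=n(\mathbb{A})$ and $L=\operatorname{diam}\mathbb{A}$. There are intercepts $\alpha$, depending only on $\mathbb{A}$ and $\mathbb{B}$, with the following property. For all integers $1\le r\le s$ and all $u\in C^s(\mathbb{R}^p)$ with $|u|_r,|u|_s<\infty$, there is a $\mu\in\mathbb{M}_r(\mathbb{B},\alpha)$, depending linearly on $u$, such that*

$$\|u-\mu\|_{\mathbb{U}}\le C\left\{\frac{|u|_s}{n^s}+\exp\Big(-\frac{c_1n^2}{n+L}\Big)\frac{|u|_r}{n^r}\right\}.\tag{7}$$

*Here $C$ depends only on $p$ and $s$. In particular, for $s=r$ the error is at most $Cn^{-r}|u|_r$, whatever the value of $L$.*

*Proof.* Take the objects of Lemma 6. Set $\alpha_i=\log a_i$ and $D(x)=\sum_ia_ie^{x^T\beta_i}$. Since every $a_i$ is positive, $\mathbb{M}_1(\mathbb{B},\alpha)=\{v/D:v\in\mathbb{V}\}$.

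Fix a real Schwartz function $K$ whose Fourier transform is supported in $[-1/2,1/2]^p$ and equals $1$ near $0$. Let $w$ be the convolution of $u$ with $h^{-p}K(\cdot/h)$. It is well defined because $u$ has polynomial growth. The kernel $K$ has integral $1$ and all its moments of positive order vanish. Taylor's theorem and Bernstein's inequality give, respectively,

$$\|u-w\|_\infty\le Ch^s|u|_s,\qquad\|\partial^kw\|_\infty\le C(2h)^{r-|k|}|u|_r\quad(|k|\ge r).\tag{8}$$

By the second bound, the Taylor series of $w$ about each $x_i$ converges to $w$ uniformly on $\mathbb{U}$. Since the gates sum to one,

$$w(x)=\sum_k\sum_i\partial^kw(x_i)\,\pi_i(x)\frac{(x-x_i)^k}{k!}.$$

Now define

$$Z(x)=\frac1{D(x)}\sum_{|k|\ge r}\sum_i\partial^kw(x_i)\,a_iR_{ik}(x).$$

By (4) and (8), this series converges uniformly on $\mathbb{U}$, and

$$\|Z\|_{\mathbb{U}}\le C\varepsilon(2h)^r|u|_r\sum_k2^{-|k|}\le C\varepsilon h^r|u|_r.\tag{9}$$

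Subtracting the two series shows that $\mu=w-Z$ is given on $\mathbb{U}$ by

$$\mu(x)=\sum_i\pi_i(x)\sum_{|k|<r}\partial^kw(x_i)\frac{(x-x_i)^k}{k!}+\sum_{|k|\ge r}\sum_i\partial^kw(x_i)\frac{a_iv_{ik}(x)}{D(x)}.$$

The first term lies in $\mathbb{M}_r(\mathbb{B},\alpha)$. The second is a uniform limit of elements of the finite-dimensional space $\mathbb{M}_1(\mathbb{B},\alpha)$, so it lies in that space. Thus $\mu\in\mathbb{M}_r(\mathbb{B},\alpha)$, and it is linear in $u$. The bound (7) follows from (8) and (9). □

We now pass to continuous targets on arbitrary compact domains. Every $f\in C(\mathbb{X})$ has a concave modulus of continuity. By this we mean a continuous, nondecreasing, concave function $\omega$ with $\omega(0)=0$ and $|f(x)-f(y)|\le\omega(|x-y|)$.

**Corollary 8.** *Let $\mathbb{X}\subset\mathbb{R}^p$ be compact, and let $\mathbb{A}\subset\mathbb{B}$ be as in Theorem 7. There are intercepts $\alpha$ such that every $f\in C(\mathbb{X})$ with concave modulus $\omega$ satisfies*

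$$\inf_{\mu\in\mathbb{M}_1(\mathbb{B},\alpha)}\|f-\mu\|_{\mathbb{X}}\le C\,\omega\Big(\frac{\operatorname{diam}\mathbb{X}}{n(\mathbb{A})}\Big),$$

*where $C$ depends only on $p$. Consequently, mean functions with constant experts and slopes in a set $\mathbb{S}\subset\mathbb{R}^p$ are dense in $C(\mathbb{X})$ whenever $n(\mathbb{A})$ is unbounded over finite $\mathbb{A}\subset\mathbb{S}$. This holds in each of the following cases:*

**(i)** *$p=1$ and $\mathbb{S}$ is infinite;*

**(ii)** *some bounded subset of $\mathbb{S}$ has upper box dimension greater than $p-1$;*

**(iii)** *$\mathbb{S}\subset\mathbb{Z}^p$ and $\limsup_{R\to\infty}R^{1-p}\,\#(\mathbb{S}\cap B(0,R))=\infty$.*

*Proof.* The case of a single point is trivial. Translating and dilating $x$ shifts the intercepts and dilates the slopes, which preserves (2). We may therefore assume that $\mathbb{X}\subset\mathbb{U}$ and $\operatorname{diam}\mathbb{X}=1$.

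McShane's formula $\inf_{y\in\mathbb{X}}\{f(y)+\omega(|x-y|)\}$ extends $f$ to $\mathbb{R}^p$ with the same modulus. Mollifying at scale $1/n$, where $n=n(\mathbb{A})$, gives a function $u$ with $\|f-u\|_{\mathbb{X}}\le\omega(1/n)$ and $|u|_1\le Cn\,\omega(1/n)$. Apply Theorem 7 with $r=s=1$.

If $\mathbb{A}$ consists of $m\ge2$ points in a ball of radius $R$, at mutual distances at least $\delta$, then

$$n(\mathbb{A})\ge m\Big(\frac{\delta}{2R}\Big)^{p-1}.\tag{10}$$

Each of (i)–(iii) makes the right side unbounded. □

The threshold $p-1$ in (ii) and (iii) is sharp. If $\mathbb{S}$ lies in a hyperplane, then every gate is constant in the normal direction, and density fails on $\mathbb{U}$. The same threshold occurs in the Remez inequality for discrete sets [14].

The bound (10) is unaffected by holes in the set of slopes. For this reason, random slopes incur no logarithmic loss.

**Corollary 9.** *Let $\xi_1,\dots,\xi_g$, with $g\ge8$, be independent draws from any probability density on $\mathbb{R}^p$. With probability at least $1-e^{-g/8}$, the following holds for all $\tau>0$ simultaneously. The slopes $\mathbb{B}=\{\xi_i/\tau\}$ admit intercepts $\alpha$ such that, for all $r$, $s$ and $u$ as in Theorem 7,*

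$$\inf_{\mu\in\mathbb{M}_r(\mathbb{B},\alpha)}\|u-\mu\|_{\mathbb{U}}\le C\Big\{g^{-s/p}|u|_s+e^{-c\min\{g^{1/p},\,\tau g^{2/p}\}}\,g^{-r/p}|u|_r\Big\}.$$

*The constants depend only on $p$, $s$ and the density.*

*Proof.* Call the density $q$. Choose $M$ so that the set $\Omega=\{\xi:|\xi|\le M,\ q(\xi)\le M\}$ has probability at least $3/4$. Define $\delta$ by $gM\operatorname{vol}B(0,\delta)=1/4$.

Retain $\xi_i$ if it lies in $\Omega$ and is at distance at least $\delta$ from all earlier draws. Given the earlier draws, this has probability at least $1/2$. The number retained therefore stochastically dominates a binomial variable with parameters $g$ and $1/2$. By Hoeffding's inequality, it is at least $g/4$ with probability at least $1-e^{-g/8}$.

On this event, let $\mathbb{A}$ consist of the retained points divided by $\tau$. Then $\operatorname{diam}\mathbb{A}\le2M/\tau$, and (10) gives $n(\mathbb{A})\ge cg^{1/p}$. Apply Theorem 7, using $n^2/(n+L)\ge\frac12\min\{n,n^2/L\}$. □

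Thus linear experts attain the order $g^{-2/p}$ uniformly in the temperature. At any fixed temperature, constant experts attain $g^{-s/p}$ for every $s$.

Our last result shows that these orders cannot be improved, even by letting the intercepts depend on the target. Write

$$E_r(u,\mathbb{B})=\inf_\alpha\ \inf_{\mu\in\mathbb{M}_r(\mathbb{B},\alpha)}\|u-\mu\|_{\mathbb{U}},$$

and let $\mathbb{W}_s$ be the set of smooth $u$ with $\max_{j\le s}|u|_j\le1$. For integers $M\ge m\ge2$, let

$$\mathbb{G}=\{1/m,2/m,\dots,1\}\times\{1/M,2/M,\dots,1\}^{p-1}.$$

This set has $mM^{p-1}$ points, while $n(\mathbb{G})=m/(\operatorname{diam}\mathbb{G})^{p-1}$ lies between $cm$ and $Cm$.

**Proposition 10.** *Let $1\le r\le s$. There is a constant $c=c(p,s)>0$ such that:*

**(i)** *every set $\mathbb{B}$ of $g$ slopes satisfies $\sup_{u\in\mathbb{W}_s}E_r(u,\mathbb{B})\ge cg^{-s/p}$;*

**(ii)** *$\sup_{u\in\mathbb{W}_s}E_r(u,\mathbb{G}/\tau)\ge c\,n(\mathbb{G})^{-s}$ for every $\tau>0$;*

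**(iii)** *if $u(x)$ is the $r$th power of the first coordinate of $x$, then $E_r(u,\mathbb{G}/\tau)\ge c\,n(\mathbb{G})^{-r}$ for all sufficiently small $\tau$.*

*Proof.* (i) We use the standard dimension argument with bump functions; compare [6]. Whatever the intercepts, the numerator of (1) lies in a fixed space of dimension at most $d=g\binom{p+r-1}{p}$. Choose points $y_0,\dots,y_d\in\mathbb{U}$ at mutual distances at least $\delta=cg^{-1/p}\le1$. There is a nonzero vector $\zeta$ such that $\sum_j\zeta_jv(y_j)=0$ for every numerator $v$.

A sum of disjoint bumps gives $u\in\mathbb{W}_s$ with $u(y_j)=c'\delta^s\operatorname{sgn}\zeta_j$, where $c'=c'(p,s)>0$. If $\|u-\mu\|_{\mathbb{U}}<c'\delta^s$, then the numerator $v$ of $\mu$ has the sign of $\zeta_j$ at $y_j$ whenever $\zeta_j\ne0$. This forces $\sum_j\zeta_jv(y_j)>0$, a contradiction.

(ii) On the first coordinate axis, the numerators lie in a space of dimension at most $mr$. Repeat the argument with $mr+1$ equally spaced points on that axis in $\mathbb{U}$.

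(iii) On the same axis, with coordinate $t$, group the slopes by their first coordinate. This gives

$$u-\mu=\frac{\sum_{j=1}^mT_j(t)}{\sum_{j=1}^mA_je^{jt/(m\tau)}},\qquad T_j(t)=A_jQ_j(t)e^{jt/(m\tau)},$$

where $A_j>0$ and each $Q_j$ is monic of degree $r$.

Let $\delta=1/(2mr)$, and remove from $[-1,1]$ the points within $\delta$ of the real part of a root of some $Q_j$. What remains has length at least $1$ and consists of at most $mr+1$ intervals. On it, $|Q_j|\ge\delta^r$ and $|Q_j'/Q_j|\le r/\delta$. For $i>j$, the derivative of $\log|T_i/T_j|$ is therefore at least $1/(m\tau)-2r/\delta$.

It follows that the remaining points at which some ratio $|T_i/T_j|$, $i\ne j$, lies in $[1/(2m),2m]$ have total length tending to $0$ as $\tau\to0$. This convergence is uniform in the $A_j$ and $Q_j$. For small $\tau$, there is thus a remaining point at which one $|T_j|$ exceeds each of the others by a factor of $2m$. There $|\sum_jT_j|\ge\frac13\sum_j|T_j|$, and so $|u-\mu|\ge\delta^r/3$. □

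## 4 Conclusions

We have replaced the density theorem of [12] by an error bound for every continuous target, every compact domain, and every prescribed set of at least two slopes. The slopes enter the bound of Corollary 8 only through the scale-invariant quantity (2). In contrast to [15, 10, 11, 8], they need not be designed. The intercepts do not depend on the target, so the approximation takes place in a fixed linear space.

With $s=r$, the order in Theorem 7 is optimal for every set of slopes when $p=1$. In every dimension it is optimal whenever $n(\mathbb{A})$ has order $g^{1/p}$, which includes random slopes. Proposition 10 also shows that $n(\mathbb{A})$ cannot in general be replaced by $g^{1/p}$, and that at low temperature the degree of the experts can limit the order.

For $p\ge2$, we do not claim that (2) determines the exact error for each individual set of slopes. The lower bounds concern slopes that are fixed before the target is chosen. We also give no bound on the expert coefficients, which can be large when the slopes are tightly clustered.
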